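# More Branches Help Only up to a Point: Nearly Exact Worst-case Generalization Error for Linear Tree-based Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for tree-based retrievers decrease as the number of branches grows. We determine the actual dependence for linear scores, the 0–1 loss, a fixed balanced tree and worst-case distributions. Consider $N$ items, dimension $d$, branch number $B$, beam size $K$ and $m$ samples, with $KB\to\infty$, $N\gg KB$, $d\gg\ln(KB)$ and $m\gg Nd\ln(KB)$. The expected uniform generalization gap of beam search is asymptotically between $\sqrt{B/(B-1)}$ and $\sqrt{(B+1)/(B-1)}$ times $\sqrt{Nd\ln(K^2B)/(4m)}$. For wide beams, the gap therefore first falls and then rises with $B$. When $K\ge2$, the same lower bound holds for the excess two-stage error of every learning algorithm. Empirical risk minimization matches it within a factor of two, and with the exact constant when $\ln K=o(\ln B)$. Under analogous conditions, we also find the exact constant for a linear ranker trained on retrieved lists.

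## 1 Introduction

A two-stage recommender first retrieves a short list from a large catalogue and then ranks it. A common retriever places the items at the leaves of a tree and runs beam search. Its designer must choose the branch number $B$ and the beam size $K$, and needs to know how these choices affect generalization.

Zhang, Liu, Lian and Chen [19] studied this question through Rademacher complexity. For linear node scores, their complexity term is a product of norm and Lipschitz constants with

$$\frac{B}{\sqrt{B^2-1}}\cdot\frac{N}{\sqrt m}.$$

They concluded that more branches improve generalization. An upper bound alone cannot establish this, since its dependence on $B$ may come from the proof. Even matching bounds up to unspecified constants would not suffice, because the displayed factor varies by less than 16% over all $B\ge2$.

We therefore study the leading constant. Our results concern linear scores and the 0–1 loss, in the worst case over distributions. The first three assume the asymptotic regime stated in the abstract.

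- We determine the generalization gap of the retriever within a factor $\sqrt{1+1/B}+o(1)$. The constant is exact whenever $B\to\infty$.
- We show that, as $K\to\infty$, the gap is not monotone in $B$. Doubling a fixed $B$ strictly reduces it, while taking $B$ to be a larger power of $K$ increases it.
- For $K\ge2$, we show that no learning algorithm avoids the growth in $B$ of the excess two-stage error. We obtain the exact minimax constant when $\ln K=o(\ln B)$.
- For a ranker behind a fixed retriever, we show that the gap is $(1+o(1))\sqrt{Nd\ln K/(4m)}$, under analogous conditions with $K\to\infty$.

Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

### 2.1 Two-stage Recommender Systems

Tree retrieval with learned node scores and beam search was developed in TDM [20]. Zhuo et al. [21] studied which training losses are calibrated for beam search. Hron et al. [10] studied interactions between retrievers and rankers. Our subject is the estimation error of these architectures, in the model of [19].

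### 2.2 Theoretical Work

The analysis in [19] extends the hierarchical margin bounds of Babbar et al. [2]. Liu et al. [12] give a bound for deep tree retrievers that also decreases with $B$. For greedy binary trees and flat linear classifiers, Daniely, Sabato and Shalev-Shwartz [5] place the Natarajan and graph dimensions between order $Nd$ and order $Nd\ln(Nd)$. Liu and Li [11] determine the Natarajan dimension of the flat homogeneous class exactly.

The closest lower bound is due to Csikós, Mustafa and Kupavskii [4]: intersections of $k$ halfspaces in $\mathbb R^d$, $d\ge4$, have VC dimension $\Theta(dk\ln k)$. This corresponds to one step that keeps a single candidate. It gives neither the leading constant nor the effect of keeping several candidates. We know of no earlier lower bound that separates the roles of $B$ and $K$ in the leading constant.

Our proofs borrow several ideas. The upper bounds use Clarkson–Shor sampling [3], Seidel's vertex count [17], the charging of vertices to a few polytopes [1], and selection by sampling [8]. The construction stores a word by choosing which unit vanishes at an address, as in work on threshold circuits [13, 14, 16]. The statistical lower bound uses a mixture calculation of the kind behind all-or-nothing phenomena [15]. The main additional ingredient is a schedule of roots that holds the target at the pruning threshold and attains the Clarkson–Shor exponent.

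## 3 Preliminaries

### 3.1 Notation

The item set is $\mathcal Y$, with $|\mathcal Y|=N$. Users are vectors $x\in\mathbb R^d$. We assume $B\ge2$ and $1\le K\le N$. Logarithms are natural unless marked, and $O(\cdot)$ hides absolute constants. We write $\mathcal D\ell$ for the expectation of $\ell$ under $\mathcal D$, and $\mathcal D_m\ell$ for its mean on $m$ independent draws.

### 3.2 Background

#### 3.2.1 Tree Structure Retriever Model

The tree is fixed before the sample is drawn. Its leaves are the items, all at depth $H$. The root has between $2$ and $B$ children, and every other internal node has $B$ children. Depth $H-j$ thus has $NB^{-j}$ nodes, for $0\le j<H$.

Node $v$ has score $\langle x,w_v\rangle$. At each depth, the *candidates* are the children of the previous beam. The new beam consists of the $K$ best candidates, or all of them if there are fewer. Ties are broken by a fixed numbering of the nodes. The final beam is $\mathcal B(x)$.

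#### 3.2.2 Ranker Model

The ranker has its own weights $u_y$ and returns

$$h(x)=\arg\max_{y\in\mathcal B(x)}\langle x,u_y\rangle .$$

Rescaling all inputs or all weights changes no decision, and our hard distributions have finite support. All results therefore remain true under the constraints $\|x\|\le B_x$ and $\|w_v\|,\|u_y\|\le B_0$ used in [19].

#### 3.2.3 Generalization Error

For a class $\mathcal L$ of 0–1 losses, the *generalization gap* is

$$\Delta_m(\mathcal L)=\sup_{\mathcal D}\ \mathbb E\sup_{\ell\in\mathcal L}\,(\mathcal D\ell-\mathcal D_m\ell).$$

By McDiarmid's inequality, the inner supremum is within $\sqrt{\ln(2/\delta)/(2m)}$ of its mean with probability at least $1-\delta$. Up to this term, $\Delta_m$ is the smallest quantity that can be added to the empirical error to bound the true error for all models and distributions.

If $\hat\ell$ minimizes the empirical error over a subclass containing a fixed $\ell^*$, then

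$$\mathbb E\,\mathcal D\hat\ell-\mathcal D\ell^*\le\mathbb E(\mathcal D\hat\ell-\mathcal D_m\hat\ell)\le\Delta_m(\mathcal L).\tag{1}$$

We study three gaps:

- $\Delta_m^{\rm ret}$ uses the loss $\mathbb I[y\notin\mathcal B(x)]$, with the retriever varying.
- $\Delta_m^{\rm two}$ uses the loss $\mathbb I[h(x)\ne y]$, with both stages varying.
- $\Delta_m^{\rm rank}$ uses the loss $\mathbb I[h(x)\ne y]$, with only the ranker varying. Here we take the worst case over fixed maps $\mathcal B$ to lists of at most $K$ items, and over distributions with $y\in\mathcal B(x)$ almost surely. These are the harmonized distributions of [19].

The minimax excess two-stage error is

$$\mathfrak M_m=\inf_{\hat h}\sup_{\mathcal D}\Big(\mathbb E\,\Pr[\hat h(x)\ne y]-\inf_{w,u}\Pr[h(x)\ne y]\Big).$$

The learner $\hat h$ may be randomized and may return any predictor.

## 4 Theory Results

Unless stated otherwise, limits are taken along any sequence of parameters satisfying

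$$KB\to\infty,\qquad \frac N{KB}\to\infty,\qquad \frac d{\ln(KB)}\to\infty,\qquad \frac m{Nd\ln(KB)}\to\infty.\tag{R}$$

Either $K$ or $B$ may stay fixed. Define

$$\Phi=Nd\ln(K\sqrt B),\qquad \varepsilon_m=\sqrt{\frac{\Phi}{2m}}=\sqrt{\frac{Nd\ln(K^2B)}{4m}}.$$

We start with the whole system and then treat each stage.

**Theorem 4.1.** *Assume* (R) *and $K\ge2$. Then*

$$(1-o(1))\sqrt{\frac B{B-1}}\;\varepsilon_m\ \le\ \mathfrak M_m\ \le\ \Delta_m^{\rm two}\ \le\ (2+o(1))\sqrt{\frac B{B-1}}\;\varepsilon_m .$$

*If also $\ln K=o(\ln B)$, then both $\mathfrak M_m$ and $\Delta_m^{\rm two}$ equal*

$$(1+o(1))\sqrt{\frac{Nd\ln B}{4m}}.$$

The lower bound holds even if the ranker is fixed and known. It applies to every training procedure, including those that harmonize the two stages.

### 4.1 Retriever

**Theorem 4.2.** *Assume* (R). *Then*

$$(1-o(1))\sqrt{\frac B{B-1}}\;\varepsilon_m\ \le\ \Delta_m^{\rm ret}\ \le\ (1+o(1))\sqrt{\frac{B+1}{B-1}}\;\varepsilon_m .$$

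*Moreover, $\Delta_m^{\rm ret}=O\big(\sqrt{Nd\ln(KB)/m}\big)$ for all parameter values.*

The surrogate losses in [19] dominate the 0–1 loss. Their complexity term, which is linear in $N$, can thus be replaced by one of order $\sqrt{Nd\ln(KB)/m}$ with no norm or Lipschitz constants. The lower bound shows how little room remains in such a bound on the 0–1 gap. Our hard instances have very small margins after rescaling, so they do not constrain bounds that charge for small margins.

#### 4.1.1 Effect of the Selection Step

A step that keeps $k$ of $c$ candidates can store $\frac12\ln(kc)$ nats per parameter. In our construction, each node's score is a polynomial in a time variable, with about $d$ roots. Upward and downward crossings of zero alternate across the nodes. An upward crossing selects one of roughly $c$ nodes, and a downward crossing selects one of roughly $k$. The alternation holds the target at the pruning threshold, so every crossing is visible in the loss.

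Beam search has $k=K$ and $c=KB$, which gives $\ln(K\sqrt B)$. Using several depths at once gives the factor $B/(B-1)$.

#### 4.1.2 Insights from the Generalization Bound

**Corollary 4.3.** *Let $K\to\infty$. Compare trees with common $N,d,m,K$, each satisfying* (R), *and put*

$$\gamma(B)=\frac{(\Delta_m^{\rm ret})^2}{Nd\ln K/(2m)}.$$

1. *For fixed $B$, $\ \limsup\gamma(2B)/\gamma(B)\le1-\frac1{B(2B-1)}$.*
2. *If $B\to\infty$ and $\ln B/\ln K\to\beta<\infty$, then $\gamma(B)\to1+\beta/2$.*
3. *Always $\liminf\gamma(B)\ge1$. Moreover, $\gamma(B)\to1$ if and only if $B\to\infty$ and $\ln B=o(\ln K)$.*

*Proof.* By Theorem 4.2, the ratio of $\gamma(B)$ to $1+\frac{\ln B}{2\ln K}$ lies between $\frac B{B-1}-o(1)$ and $\frac{B+1}{B-1}+o(1)$. This gives parts 2 and 3. Part 1 follows from

$$\frac{2B+1}{2B-1}\cdot\frac{B-1}B=1-\frac1{B(2B-1)}.\qquad\square$$

Part 1 supports the conclusion of [19] when the beam is wide and the branch number is small. The benefit is limited, however. Since $\gamma(2)$ is asymptotically in $[2,3]$, no branch number improves on the binary tree's gap by more than $\sqrt3+o(1)$. A tree with $B=K^\beta$ and $\beta>4$ has a strictly larger gap than the binary tree.

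### 4.2 Ranker

**Theorem 4.4.** *Suppose $K\to\infty$, $d/\ln K\to\infty$ and $m/(Nd\ln K)\to\infty$. Suppose also that $N/K\to\infty$ or $K=N$. Then*

$$\Delta_m^{\rm rank}=(1+o(1))\sqrt{\frac{Nd\ln K}{4m}}.$$

Here $m$ counts retrieved examples, and the retriever is fixed independently of them. The ranker bound in [19] carries a factor $N(K+1)$. For the linear 0–1 gap, the exact dependence on these two parameters is $\sqrt{N\ln K}$. The case $K=N$ is the ordinary linear multiclass classifier.

## 5 Conclusion

In regime (R), the worst-case gap of a linear tree retriever is governed by $Nd\ln(K\sqrt B)$ and by a factor that accounts for the internal nodes. More branches reduce the number of internal nodes but enlarge each candidate set. For wide beams, these effects make the gap non-monotone in $B$. With a second stage and $K\ge2$, no learner can avoid the growth in $B$.

Two constant factors remain open: $\sqrt{1+1/B}$ for the retriever at fixed $B$, and at most $2$ for the whole system when $\ln K$ is not $o(\ln B)$. The constants are asymptotic, and we make no claim about their accuracy at small parameter values. We do not address approximation error, neural scores or learned trees.

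## A Proof of Results

### A.1 Counting Loss Vectors

Let $\Pi(m)$ be the largest number of loss vectors that a class realizes on $m$ examples. We use the standard fact that $n$ linear forms on $\mathbb R^p$ realize at most

$$\sum_{i\le p}\binom ni\le\big(e(1+n/p)\big)^p\tag{2}$$

sign vectors without zeros. The right side increases with $p$.

**Lemma A.1.** *Let $\alpha\ge1$, $m\le\alpha Nd$ and $\Lambda=\ln(3KB)$. Then $\ln\Pi(m)/(Nd)$ is at most:*

- (a) $\ln(K\sqrt B)+\frac{2\ln K}{B-1}+O(\ln2\alpha)$ *for the retriever;*
- (b) $\frac12\ln K+O(\ln2\alpha)$ *for the ranker with fixed lists;*
- (c) $2\ln(KB)+\frac12\ln K+\frac{2\ln K}{B-1}+O(\ln2\alpha)$ *for the whole system;*
- (d) $\frac12\ln B+O(\ln(2\alpha K\Lambda))$, *also for the whole system.*

*Proof.* Let $\iota(v)$ be the number of node $v$ in the tie-breaking order. On a finite sample, the tie-broken order of the scores equals the strict order of $\langle x,w_v\rangle-\tau\iota(v)$ for some small $\tau>0$. Comparisons among $n$ nodes are therefore nonzero signs of linear forms in $nd+1$ variables.

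Put $c=\min(KB,N)$, which bounds the size of every candidate set. We count the possibilities depth by depth, fixing all earlier beams.

*Internal depths.* By (2), the logarithm of the number of possible tuples of beams at depth $H-j$ is at most

$$(NdB^{-j}+1)\,(2\ln c+j\ln B+\ln\alpha+2).\tag{3}$$

Since $c,B^j\le N$ and $H\le\log_2N$, the "$+1$" terms sum to $O(N\ln2\alpha)$. Also $\sum_{j\ge1}(j+2)B^{-j}\ln B=O(1)$. The internal depths together therefore contribute at most

$$Nd\Big(\frac{2\ln K}{B-1}+O(\ln2\alpha)\Big).\tag{4}$$

*Parts (a)–(c).* Pad the number of leaf variables to an even $p\in\{Nd+1,Nd+2\}$. If $y_i$ is not a candidate, its loss is one. Otherwise it is retrieved exactly when fewer than $K$ candidates beat it. Lemma B.2(ii), with $k=K$, shows that the leaves contribute at most $Nd(\ln(K\sqrt B)+O(\ln2\alpha))$. Adding (4) proves (a).

The same lemma with $k=1$ and $K$ candidates proves (b). For (c), add (4), the case $j=0$ of (3), and (b).

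*Part (d).* Fix the leaf candidate sets $A_1,\dots,A_m$ and a choice of weights. Put each leaf in a set $G$ independently with probability $1/\Lambda$. Let $U_i$ consist of the candidates ranked at or above the $K$-th best member of $G\cap A_i$. If $|G\cap A_i|<K$, let $U_i=A_i$. In both cases $U_i$ contains the final beam.

The size $|U_i|$ is dominated by the waiting time for $K$ successes, so $\mathbb E|U_i|^2\le2K^2\Lambda^2$. By Markov's inequality, some $G$ satisfies

$$|G|\le3N/\Lambda,\qquad \sum_i|U_i|^2\le s:=6mK^2\Lambda^2.$$

We describe the final beams in four steps, measuring cost by the logarithm of the number of options.

1. Specify $G$, at cost $N\ln2$.
2. Specify the order on each $G\cap A_i$. This involves at most $mc^2$ forms in at most $3Nd/\Lambda+1$ variables. By (2), it costs $O(Nd\ln(2\alpha\Lambda))$.
3. Specify the sets $U_i$. Their threshold nodes are now known, so this is a sign vector of at most $mc$ forms with at most $s$ plus signs. By Lemma B.2(i), it costs at most $\frac12Nd\ln B+O(Nd\ln(2\alpha K\Lambda))$.
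4. Specify the order on each $U_i$. This involves at most $s$ forms, and costs $O(Nd\ln(2\alpha K\Lambda))$ by (2).

Adding (4) and (b) proves (d). $\square$

### A.2 Proof of the Upper Bounds

Apply Lemma B.3 with the following values of $C$.

| Class | Part of Lemma A.1 | $C$ |
|---|---|---|
| Retriever | (a) | $\frac{B+1}{B-1}\Phi$ |
| Ranker | (b) | $\frac12Nd\ln K$ |
| Whole system | (c) | $\frac{4B}{B-1}\Phi$ |
| Whole system, $\ln K=o(\ln B)$ | (d) | $\frac12Nd\ln B$ |

In every row, $C/(Nd)\to\infty$ and the main term of Lemma A.1 is at most $C/(Nd)$. For $\lceil AC\rceil$ examples with $A$ fixed, we may take $\alpha$ to be a constant multiple of $C/(Nd)$. The error term is then $o(C/(Nd))$, so the hypothesis of Lemma B.3 holds. This proves the asymptotic upper bounds. The inequality $\mathfrak M_m\le\Delta_m^{\rm two}$ follows from (1).

For arbitrary parameters, suppose the retriever's loss class shatters $\alpha Nd$ points, with $\alpha\ge1$. Part (a) gives $\alpha=O(\ln(KB)+\ln2\alpha)$, so the VC dimension $V$ is $O(Nd\ln(KB))$. The standard bound $\Delta_m=O(\sqrt{V/m})$ [7] gives the last assertion of Theorem 4.2. $\square$

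### A.3 A Construction for One Selection Step

Fix an integer $\lambda\ge8$. All limits are taken with $\lambda$ fixed, and we let $\lambda\to\infty$ at the end.

A *group* is a set of $c$ nodes from which the best $k$ will be kept. Assume $1\le k\le c/2$, $c\to\infty$ and $d/\ln c\to\infty$. Set

$$a=\Big\lfloor\frac{c-1}\lambda\Big\rfloor,\qquad M=\Big\lfloor\frac c{\lambda^2}\Big\rfloor,\qquad q=\max\Big\{1,\Big\lfloor\frac k{\lambda^2}\Big\rfloor\Big\},$$

$$\nu=\lceil4\lambda^6\ln c\rceil,\qquad L=\Big\lfloor\frac{d-\nu-3\lambda^2-2}2\Big\rfloor,\qquad T=L(a-2M).$$

Eventually $q\le M$, and

$$L=(1-o(1))\frac d2,\qquad \Big(1-\frac3\lambda\Big)cL\le\lambda T\le cL,\qquad \frac{kc}{4\lambda^4}\le Mq\le kc.\tag{5}$$

**Roles.** Set aside one node, the *probe*, and $\lambda$ disjoint *blocks* of $a$ other nodes. For each block, choose $k-q$ *fillers* outside that block and different from the probe. This is possible because $c-1-a\ge(c-1)/2\ge k-1$. If $k\ge2$, then $q<k$, and we call one of these fillers the block's *anchor*.

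**Codes.** Give the nodes of each block fixed vectors $b_v\in\{\pm1\}^\nu$ satisfying

$$\langle b_v,b_{v'}\rangle\le\lambda^{-3}\nu\qquad(v\ne v').\tag{6}$$

Such vectors exist by a union bound, since Hoeffding's inequality shows that a random pair violates (6) with probability at most $c^{-2}$.

**Schedule.** Each block has an independent random schedule $v_1,\dots,v_{2T}$. Initially, a fixed set of $q-1$ of its nodes is *on*, and the rest are *off*.

- At an odd time $t$, take the first $M$ nodes that are off and have been switched on fewer than $L$ times. Choose $v_t$ uniformly among them and switch it on.
- At an even time $t$, choose $v_t$ uniformly among the $q$ nodes that are on, and switch it off.

At an odd time, at most $q-1+T/L\le a-M$ nodes are ineligible, so the process is well defined. By (5), the total entropy of the group's schedules satisfies

$$\Big(1-\frac3\lambda-o(1)\Big)\frac{cd}2\ln(kc)\ \le\ \lambda T\ln(Mq)\ \le\ \frac{cd}2\ln(kc).\tag{7}$$

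**Storage scores.** Each block node $v$ switches at most $2L+1$ times. Define

$$\pi_v(t)=\pm2\prod_{t':\,v_{t'}=v}(t-t'),$$

choosing the sign so that $\pi_v(0)>0$ exactly when $v$ is initially on. At an integer time $t$ with $v\ne v_t$, we have $|\pi_v(t)|\ge2$, and $\pi_v(t)>0$ exactly when $v$ is on.

For $1\le t\le2T$, $1\le j\le\nu$ and $\xi\in\{\pm1\}$, put

$$\psi(t,j,\xi)=(1,t,\dots,t^{2L+1},\ \xi e_j)\in\mathbb R^{2L+2+\nu}.$$

The *storage score* of a block node $v$ is $\pi_v(t)+\xi b_{v,j}$, which is linear in $\psi$. Nodes in no block, including the probe, have storage score zero.

At every time $t$, exactly $q-1$ nodes of a block other than $v_t$ are on. Hence no node of the block has storage score zero, and the number with positive storage score is

$$q-1+\mathbb I[\xi b_{v_t,j}=1].\tag{8}$$

### A.4 Proof of the Lower Bound in Theorem 4.2

Take $k=K$ and $c=KB$. We use the depths $r$ with $B^{H-r}\le\lambda$. Each has at least $N/\lambda$ nodes, so eventually $r\ge2$.

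At each used depth $r$, divide the nodes of depth $r-1$, from left to right, into consecutive sets of $K$, discarding the remainder. The children of the $g$-th set form group $g$. Since $N/(KB)\to\infty$, the groups together contain at least $(1-1/\lambda-o(1))\frac B{B-1}N$ nodes.

Apply Section A.3 independently to every group, and let $\theta$ collect all schedules. By (7), its entropy $C$ satisfies

$$\Big(1-\frac4\lambda-o(1)\Big)\frac B{B-1}\Phi\ \le\ C\ \le\ \frac B{B-1}\Phi.\tag{9}$$

**Inputs.** A *type* is a pair $(r,\beta)$ consisting of a used depth and a block number. There are at most $\lambda(1+\log_2\lambda)\le\lambda^2$ types. Reserve three coordinates for each.

The input indexed by $(r,\beta,g,t,j,\xi)$ has $(1,g,g^2)$ in the coordinates of its type and zeros in those of other types. These coordinates are followed by $\psi(t,j,\xi)$ and zero padding. The inputs lie in $\mathbb R^d$, are distinct, and do not depend on $\theta$.

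Each node's score can now be its storage score plus a *routing score*. For each type separately, the routing score may be any quadratic in $g$.

**Routing.** Let $\Gamma$ exceed four times the largest absolute storage score over all nodes, inputs and schedules. For type $(r,\beta)$, assign routing scores as follows.

- *Depth less than $r$.* The groups having a member below the node form an interval $[g_1,g_2]$. Use $\Gamma(g-g_1+\frac12)(g_2+\frac12-g)$, or $-\Gamma$ if the interval is empty.
- *Depth $r$.* Use $0$ for probes and members of block $\beta$, use $\Gamma$ for fillers of block $\beta$, and use $-\Gamma$ otherwise.
- *Depth greater than $r$.* Use $\Gamma$ on the leftmost paths below the depth-$r$ probes and the anchors of block $\beta$. Use $-\Gamma$ otherwise.

A nonzero routing score has absolute value at least $\Gamma/4$, so it determines the sign of the total score.

**The search.** Consider the input $(r,\beta,g,t,j,\xi)$. At each depth less than $r$, the positive nodes are exactly the ancestors of group $g$, and there are at most $K$ of them. They all survive, so the candidates at depth $r$ are exactly group $g$.

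There the probe has score zero and all other candidates have nonzero scores. By (8), and counting the $K-q$ fillers, the number of positive candidates is $K-1+\mathbb I[\xi b_{v_t,j}=1]$. The probe therefore survives exactly when $\xi b_{v_t,j}=-1$. The fillers outscore all other candidates, so the anchor, if there is one, survives.

At every later depth, at most $\min(K,2)$ candidates are positive, and they survive. Let $y^+$ and $y^-$ be the leftmost leaves in the subtrees of the probe and the anchor. We have shown that

$$y^+\in\mathcal B(x)\iff\xi b_{v_t,j}=-1,\qquad\text{and}\qquad y^-\in\mathcal B(x)\ \text{ whenever }K\ge2.\tag{10}$$

**The statistical bound.** Enumerate the tuples $i=(r,\beta,g,t)$ so that time increases within each block. Let $\mathcal Z_i$ consist of the $2\nu$ examples $(x,y^+)$ with this tuple, and put $\sigma_{i,v}(x,y^+)=-\xi b_{v,j}$.

These functions have average zero, and their pairwise correlations are at most $\lambda^{-3}$ by (6). The number of tuples is $2C/\ln(Mq)=o(C)$, and $m/C\to\infty$ by (R). Thus Lemma B.4 applies.

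By (10), the function $\ell_\theta$ in that lemma is the loss of our retriever. Every $\ell_\theta$ has average $1/2$ on each $\mathcal Z_i$, so the lemma covers empirical risk minimization over these retrievers. Together with (1), it gives

$$\Delta_m^{\rm ret}\ge\Big(1-\frac2\lambda-o(1)\Big)\sqrt{\frac C{2m}}.$$

Now use (9) and let $\lambda\to\infty$. $\square$

### A.5 Proof of the Lower Bound in Theorem 4.1

Keep the same inputs and retrievers. For each type, use its constant coordinate to give ranker score $2$ to all its leaves $y^+$, score $1$ to all its leaves $y^-$, and score $0$ to other leaves. This ranker does not depend on $\theta$.

All retrieved leaves lie in the subtrees of a single group. By (10), the system returns $y^+$ when $\xi b_{v_t,j}=-1$, and returns $y^-$ otherwise.

Let $\mathcal Z_i$ now contain both $(x,y^+)$ and $(x,y^-)$ for each of its inputs, and put $\sigma_{i,v}(x,y^\pm)=\mp\xi b_{v,j}$. The averages and correlations are unchanged, and $\ell_\theta$ is the two-stage loss.

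Every predictor errs on at least one of $(x,y^+)$ and $(x,y^-)$. Its loss therefore has average at least $1/2$ on each $\mathcal Z_i$, and Lemma B.4 applies to every learning algorithm. Use (9) and let $\lambda\to\infty$. $\square$

### A.6 Proof of the Lower Bound in Theorem 4.4

Form $\lfloor N/K\rfloor$ groups of $K$ items. They cover $(1-o(1))N$ items. Apply Section A.3 to the ranker weights with $k=1$ and $c=K$.

Use inputs as in Section A.4, with one type per block number, and let the fixed retriever return the group named by the input. Give the items the routing scores prescribed there for depth $r$. The target is the probe. By (8), it is ranked first exactly when $\xi b_{v_t,j}=-1$.

By (7), the entropy lies between $(1-3/\lambda-o(1))\frac12Nd\ln K$ and $\frac12Nd\ln K$. Apply Lemma B.4 and (1) as in Section A.4, and let $\lambda\to\infty$. $\square$

## B Auxiliary Lemmas

Affine functions on $\mathbb R^p$ are in *general position* if any $p$ of them have exactly one common zero, called a *vertex*, and no $p+1$ have a common zero. The *level* of a vertex is the number of functions positive there. We prove the next classical bound because we need its dependence on $p$.

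**Lemma B.1** ([3, 17]). *Let $p$ be even. For $n$ affine functions in general position, the number of vertices of level at most $s$ is at most*

$$2e^p\binom n{p/2}\Big(1+\frac sp\Big)^{p/2}\le\exp\Big(\frac p2\ln\Big[\Big(1+\frac np\Big)\Big(1+\frac sp\Big)\Big]+O(p)\Big).\tag{11}$$

*Proof.* Retain each function independently with probability $\rho=p/(p+s)$. Let $P$ be the polyhedron on which all retained functions are nonpositive. A vertex of level at most $s$ is a vertex of $P$ with probability at least $\rho^p(1-\rho)^s\ge\rho^pe^{-p}$.

Choose a generic linear height function. At each vertex of $P$, at least $p/2$ edges go up or at least $p/2$ go down. The vertex is thus the unique lowest or highest point of a face defined by $p/2$ retained functions. The expected number of vertices of $P$ is therefore at most $2\binom n{p/2}\rho^{p/2}$. Comparing the two estimates proves the claim. $\square$

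**Lemma B.2.** *Let $p$ be even, and evaluate linear forms on $\mathbb R^p$ only at points where none vanishes.*

(i) *For $n$ forms, the number of sign vectors with at most $s$ plus signs is at most the right side of* (11).

(ii) *Let $F_1,\dots,F_m$ be families of at most $c$ forms, and let $k,c\ge1$. Let $\chi_i$ indicate that fewer than $k$ forms of $F_i$ are positive. The number of vectors $\chi$ is at most*

$$\exp\Big(\frac p2\ln(kc)+p\ln\Big(1+\frac mp\Big)+O(p)\Big).$$

*Proof.* Choose one witness point for each vector being counted. Enclose the witnesses in the interior of a simplex defined by $p+1$ affine functions being nonpositive. Perturb all functions into general position, treating repeated forms separately and preserving all signs at the witnesses.

For (i), each sign vector has a cell inside the simplex. This cell has a vertex of level at most $s$, and each vertex touches $2^p$ cells. Apply Lemma B.1 to the $n+p+1$ functions.

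For (ii), let $U_\chi$ be the closure of the union of the cells inside the simplex with value $\chi$. Choose an extreme point $z$ of its convex hull. It is a vertex of the arrangement.

We claim that if $\varphi\in F_i$ vanishes at $z$, then fewer than $k$ members of $F_i$ are positive at $z$. Otherwise $\chi_i=0$ throughout a neighborhood of $z$. Use the $p$ functions vanishing at $z$ as local coordinates. Whether a local orthant belongs to $U_\chi$ then does not depend on the sign of $\varphi$. So $U_\chi$ contains a segment of the $\varphi$-axis with $z$ in its interior, a contradiction.

Let $I$ index the at most $p$ families having a member that vanishes at $z$. These families and the simplex supply at most $pc+p+1$ functions. By the claim, $z$ is a vertex of level at most $pk$ in their arrangement.

There are at most $(e(1+m/p))^p$ choices of $I$. For each, Lemma B.1 allows at most $\exp(\frac p2\ln(kc)+O(p))$ vertices. Each vertex lies in at most $2^p$ sets $U_\chi$, which proves (ii). $\square$

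**Lemma B.3.** *Consider a sequence of 0–1 loss classes and numbers $C\to\infty$. Suppose $\ln\Pi(\lceil AC\rceil)\le(1+o(1))C$ for every fixed $A>0$, and $m/C\to\infty$. Then $\Delta_m\le(1+o(1))\sqrt{C/(2m)}$.*

*Proof.* Taking $A=2$ shows that eventually the VC dimension is at most $2C$. By Haussler's bound [9], under any probability measure, an $L_1$-separated subset at scale $u\le1$ has logarithmic size $O(C\ln(e/u))$.

Fix $0<\epsilon<1/2$ and a distribution $\mathcal D$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset in $L_1(\mathcal D)$. As in [6], a union bound shows that $\lceil2\epsilon^{-1}\ln|\mathcal N|\rceil$ random points distinguish all its members with positive probability. Hence $|\mathcal N|\le\Pi(\lceil AC\rceil)$ for some $A$ depending only on $\epsilon$. Hoeffding's maximal inequality gives, uniformly in $\mathcal D$,

$$\mathbb E\max_{\ell\in\mathcal N}(\mathcal D\ell-\mathcal D_m\ell)\le\sqrt{\frac{\ln|\mathcal N|}{2m}}\le(1+o(1))\sqrt{\frac C{2m}}.$$

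It remains to control $\mathcal R=\{\ell-\ell':\mathcal D|\ell-\ell'|\le\epsilon\}$. Put $\hat\sigma^2=\sup_{f\in\mathcal R}\mathcal D_m|f|$. Symmetrization and Dudley's entropy integral [18], together with Haussler's bound, give

$$\mathbb E\sup_{f\in\mathcal R}|\mathcal Df-\mathcal D_mf|\le O\Big(\sqrt{\frac Cm}\Big)\,\mathbb E\int_0^{\hat\sigma}\sqrt{\ln(e/u)}\,du.$$

The same estimate for $\{|f|:f\in\mathcal R\}$, with upper limit $1$, shows that eventually $\mathbb E\hat\sigma^2\le\epsilon+O(\sqrt{C/m})\le2\epsilon$. By concavity, the last display is $O(\sqrt{\epsilon\ln(e/\epsilon)\,C/m})$. Let $\epsilon\to0$. $\square$

**Lemma B.4.** *Fix $\lambda\ge8$. Let $\mathcal Z_1,\dots,\mathcal Z_n$ be disjoint finite sets. Let $\theta=(v_1,\dots,v_n)$ be random, where $v_i$, given $v_{<i}$, is uniform on a set of deterministic size $M_i$.*

*Suppose the functions $\sigma_{i,v}:\mathcal Z_i\to\{\pm1\}$ have average zero, and $\sigma_{i,v}\sigma_{i,v'}$ has average at most $\lambda^{-3}$ for $v\ne v'$. Let $\sigma_\theta$ equal $\sigma_{i,v_i}$ on $\mathcal Z_i$. Put $\ell_\theta=(1-\sigma_\theta)/2$ and $C=\sum_i\ln M_i$.*

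*If $n/C\to0$ and $m/C\to\infty$, there are distributions $\mathcal D_\theta$ with the following property. Every randomized rule that maps $m$ draws from $\mathcal D_\theta$ to a $[0,1]$-valued function $\hat\ell$, with average at least $1/2$ on each $\mathcal Z_i$, satisfies*

$$\mathbb E\,[\mathcal D_\theta\hat\ell-\mathcal D_\theta\ell_\theta]\ge\Big(1-\frac2\lambda-o(1)\Big)\sqrt{\frac C{2m}}.$$

*The expectation includes $\theta$, and the $o(1)$ term does not depend on the rule.*

*Proof.* Let $\mathcal D_0$ choose $i$ with probability $\mu_i=(\ln M_i)/C$ and then choose a uniform point of $\mathcal Z_i$. Put $m'=m+\lceil m/\lambda\rceil$ and

$$\kappa(\eta)=\tfrac{1+\eta}2\ln(1+\eta)+\tfrac{1-\eta}2\ln(1-\eta).$$

Choose $\eta>0$ with $m'\kappa(\eta)=C$. Since $\kappa(\eta)\ge\eta^2/2$, with asymptotic equality at zero,

$$\eta^2\le\frac{2C}{m'},\qquad \eta=(1-o(1))\sqrt{\frac{2C}{m'}}.\tag{12}$$

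Set $\mathcal D_\theta=(1+\eta\sigma_\theta)\mathcal D_0$. Then $\mathcal D_\theta\ell_\theta=\frac12-\frac\eta2$.

*Step 1: the mixture is close to the null in relative entropy.* Let $\bar P$ be the law of $m'$ draws from $\mathcal D_\theta$, averaged over $\theta$. The sequence of indices $i$ of the draws has the same law under $\mathcal D_0$ and under every $\mathcal D_\theta$. Condition on this sequence. Let $Y_i$ be the draws in $\mathcal Z_i$, and let $n_i$ be their number.

Given $v_{<i}$, the draws $Y_i$ are independent of $Y_{<i}$. The chain rule and convexity of relative entropy therefore give

$$\mathrm{KL}(\bar P\,\|\,\mathcal D_0^{m'})\le\sum_i\mathbb E\ln\Big(\frac1{M_i}\sum_vR_{i,v}\Big),\qquad R_{i,v}=\prod_{z\in Y_i}(1+\eta\sigma_{i,v}(z)).$$

Here $v$ ranges over the $M_i$ options given $v_{<i}$. The $i$-th term is at most

$$\mathbb E\ln\Big(1+\frac{R_{i,v_i}}{M_i}\Big)+\mathbb E\ln\Big(1+\frac1{M_i}\sum_{v\ne v_i}R_{i,v}\Big).\tag{13}$$

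Given $\theta$ alone, $\ln R_{i,v_i}$ is a sum of $m'$ independent terms, with total mean $m'\mu_i\kappa(\eta)=\ln M_i$. For $\eta\le1/2$, its variance is at most $4m'\mu_i\eta^2\le8\ln M_i$. Since $\ln(1+e^x)\le\ln2+|x|$, the first term of (13) is at most $\ln2+\sqrt{8\ln M_i}$.

Given $\theta$ and $n_i$, the correlation assumption gives $\mathbb ER_{i,v}\le\exp(\lambda^{-3}\eta^2n_i)$ for $v\ne v_i$. By Jensen's inequality and (12), the second term of (13) is at most

$$\ln2+\lambda^{-3}\eta^2m'\mu_i\le\ln2+2\lambda^{-3}\ln M_i.$$

Summing and using Cauchy–Schwarz yields

$$\mathrm{KL}(\bar P\,\|\,\mathcal D_0^{m'})\le2n+\sqrt{8nC}+2\lambda^{-3}C=(2\lambda^{-3}+o(1))C.\tag{14}$$

*Step 2: the next draw is nearly unpredictable.* Let $Q_t$ be the conditional expectation of $\mathcal D_\theta$ given the first $t$ draws. The left side of (14) equals $\sum_{t<m'}\mathbb E\,\mathrm{KL}(Q_t\|\mathcal D_0)$. Since $Q_t$ is a martingale, convexity shows that these terms are nondecreasing. As $m'-m\ge m/\lambda$,

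$$\mathbb E\,\mathrm{KL}(Q_m\|\mathcal D_0)\le(2\lambda^{-2}+o(1))\frac Cm.$$

By Pinsker's inequality, the expected total variation distance between $Q_m$ and $\mathcal D_0$ is at most $(1/\lambda+o(1))\sqrt{C/m}$. Since $\mathcal D_0\hat\ell\ge1/2$,

$$\mathbb E\,\mathcal D_\theta\hat\ell=\mathbb E\,Q_m\hat\ell\ge\frac12-\Big(\frac1\lambda+o(1)\Big)\sqrt{\frac Cm}.$$

Subtract $\frac12-\frac\eta2$ and use (12). The expected excess is at least

$$\Big(\frac1{\sqrt{1+1/\lambda}}-\frac{\sqrt2}\lambda-o(1)\Big)\sqrt{\frac C{2m}}\ \ge\ \Big(1-\frac2\lambda-o(1)\Big)\sqrt{\frac C{2m}}.\qquad\square$$
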